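# A Short Proof of the Shrinking Property of $p$-Laplacian Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a $p$-Laplacian based graph neural network come from an iteration for minimizing a regularization objective. Their main guarantee, the shrinking property of Fu, Zhao and Bian, asserts that for $p>1$ and a suitable fidelity weight $\mu$ no step increases this objective. We give a proof that reads the update in two ways. As a convex combination, it keeps the iterates near the input. As an implicit step, it decreases the objective by one convexity inequality. The argument uses nothing about the adaptive diagonal weights except their sign, and one $\mu$ serves for all steps. It covers every input when $p\ge2$, and every input with nonzero edge gradients when $1<p<2$. The original statement omits this last condition, but is false without it: for each $1<p<2$ we construct an input on which the objective increases for every $\mu>0$.

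## 1. Introduction

This paper concerns the descent guarantee for $p$-Laplacian message passing, the propagation rule of the $^p$GNN model of Fu et al. (2022). The rule is designed to minimize an objective $\mathcal L_p$, the sum of a graph $p$-energy and $\mu$ times the squared distance to the input features $X$. Theorem 2 of that work states that, for $p>1$, some $\mu>0$ depending on the graph, $X$ and $p$ makes $\mathcal L_p$ nonincreasing along the iterates started at $X$.

Existing arguments compare the adaptive weights of the update with the curvature of the objective. Fu et al. do so through a row-wise perturbation estimate for the weights, a Taylor expansion and an optimization over step sizes. Hou et al. (2024) treat an update of the same form by constructing a quadratic majorizer and showing that a diagonal quasi-Newton step decreases it. For the $p$-energy, that majorizer requires $p\le2$, and for $p<2$ it requires nonzero edge gradients at the current iterate.

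We show that the comparison is unnecessary. When the fidelity term is evaluated at the new iterate, the adaptive weights contribute one term of favorable sign, which can be discarded. The contributions are as follows.

(1) **A short proof.** One two-step argument treats both ranges of $p$ (Theorem 1). It needs no perturbation estimate for the weights, Taylor expansion, majorizer or eigenvalue bound. (2) **A necessary correction.** For $1<p<2$ we assume that no edge gradient of $X$ vanishes. The unrestricted statement cannot be proved, because it is false for every such $p$ (Theorem 2). Proposition 1 gives what remains true for arbitrary inputs. (3) **Stronger conclusions.** The proof works for every $\mu$ above an explicit threshold and yields linear convergence (Theorem 3).

Related work is discussed in Appendix A, and the proofs are in Appendix C. The main proof consists of Eq. (5) and Appendix C.1.

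## 2. Preliminaries and Background

**Notation.** Let $\mathcal G$ be an undirected graph on $\{1,\dots,N\}$ with symmetric weights $W_{ij}\ge0$ and degrees $D_i=\sum_jW_{ij}>0$. An *edge* is a pair $i\ne j$ with $W_{ij}>0$. Self-loops are allowed and affect only the degrees. The rows of $F\in\mathbb R^{N\times c}$ are denoted by $F_i$. Norms and inner products are Euclidean for vectors and Frobenius for matrices. Throughout, $p>1$.

**Graph Gradient.** We use the operators of Fu et al. (2022), which adapt those of Zhou and Schölkopf (2005). The graph gradient is
$$
\nabla F[i,j]=\sqrt{W_{ij}/D_j}\,F_j-\sqrt{W_{ij}/D_i}\,F_i .
$$

**Definition 1 (Tied Edge).** An edge $\{i,j\}$ is *tied* in $F$ if $\nabla F[i,j]=0$.

**Graph $p$-Laplacian.** Put $\phi(z)=\|z\|^{p-2}z$, with $\phi(0)=0$. The $p$-energy and the $p$-Laplacian are
$$
\mathcal S_p(F)=\frac12\sum_{i,j}\|\nabla F[i,j]\|^p,\qquad
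(\Delta_pF)_i=\sum_j\sqrt{W_{ij}/D_i}\;\phi(\nabla F[j,i]). \tag{1}
$$
Since $\|z\|^p$ is convex with derivative $p\phi(z)$, the energy $\mathcal S_p$ is convex with derivative $p\Delta_p$. The map $\phi$ is continuous. It is $C^1$ away from $0$, and $C^1$ everywhere when $p\ge2$.

## 3. The Shrinking Property of $p$-Laplacian Message Passing

### 3.1 Regularization Framework and Message Passing

For features $X\in\mathbb R^{N\times c}$ and $\mu>0$, the objective is
$$
\mathcal L_p(F)=\mathcal S_p(F)+\mu\|F-X\|^2. \tag{2}
$$
Write $\lambda=2\mu/p$. Given $F$, define
$$
M_{ij}=\begin{cases}W_{ij}\|\nabla F[i,j]\|^{p-2}&\text{if }\nabla F[i,j]\ne0,\\0&\text{otherwise,}\end{cases}
\qquad q_i=\sum_j\frac{M_{ij}}{D_i}\ge0. \tag{3}
$$
One step of message passing sends $F$ to $F^+$, where
$$
F_i^+=\frac1{q_i+\lambda}\Big(\sum_j\frac{M_{ij}}{\sqrt{D_iD_j}}F_j+\lambda X_i\Big). \tag{4}
$$
The iterates are $F^{(0)}=X$ and $F^{(k+1)}=(F^{(k)})^+$. This is the iteration in Eqs. (11)–(13) of Fu et al., including their convention on tied edges. Their coefficients are $\alpha_{ii}=1/(q_i+\lambda)$ and $\beta_{ii}=\lambda\alpha_{ii}$.

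By Eq. (1), the sum in Eq. (4) equals $q_iF_i-(\Delta_pF)_i$. The update is therefore
$$
(q_i+\lambda)F_i^+=q_iF_i+\lambda\Big(X_i-\frac1\lambda(\Delta_pF)_i\Big). \tag{5}
$$

### 3.2 Descent of the Objective

> **Theorem 1 (Shrinking Property).** Let $\mathcal G$, $X$ and $p>1$ be given. If $p<2$, assume that no edge is tied in $X$. There is $\mu_0>0$, depending only on $\mathcal G$, $X$ and $p$, such that for every $\mu\ge\mu_0$ and every $k\ge0$,
> $$\mathcal L_p(F^{(k+1)})\le\mathcal L_p(F^{(k)})-(\mu-\mu_0)\|F^{(k+1)}-F^{(k)}\|^2 .$$

The proof is in Appendix C.1. By Theorem 1, one choice of $\mu$ gives descent at every depth. The hypothesis concerns only the input, and nothing is assumed about later iterates. Appendix B gives a value of $\mu_0$ and a rate of convergence.

**Remark 1 (Role of the weights).** The proof uses Eq. (5) and $q_i\ge0$, but not the formula for $q_i$. The theorem thus holds for any finite nonnegative weights on tied edges. In particular, it covers the usual linear iteration with $M=W$ at $p=2$.

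## 4. Message Passing with Tied Edges

For $p<2$, the weight of an edge tends to infinity as its gradient tends to zero, yet Eq. (3) gives a tied edge weight zero. The update therefore ignores the cost of separating its endpoints. In general, no choice of $\mu$ compensates for this.

> **Theorem 2 (Failure with Tied Edges).** Let $1<p<2$, and let $m\ge1/(2-p)$ be an integer. There is a connected, simple, unweighted graph with scalar features $X$ such that
> $$\mathcal L_p(F^{(m)})>\mathcal L_p(F^{(m-1)})\qquad\text{for every }\mu>0 .$$

The proof is in Appendix C.2. Theorem 2 shows that the hypothesis of Theorem 1 cannot be dropped for any $p\in(1,2)$. The same step fails for all $\mu$, so letting $\mu$ depend on the number of layers does not help. For $p=1.5$, a value used in the experiments of Fu et al., the failure can occur at the second step.

Two weaker statements hold for all inputs.

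> **Proposition 1 (Single Steps).** Let $\mathcal G$, $X$, $F$ and $p>1$ be arbitrary. Then $\mathcal L_p(F^+)\le\mathcal L_p(F)$ in each of the following cases.
> 1. $\mu$ is sufficiently large in terms of $\mathcal G$, $X$, $p$ and $F$.
> 2. $p\le2$, $\mu>0$ is arbitrary, and every edge tied in $F$ is tied in $F^+$.

The proof is in Appendix C.3. Part 1 settles the weaker reading of the shrinking property in which $\mu$ is chosen after the current iterate. Part 2 is essentially the result of Hou et al. (2024). It shows that for $p<2$ the objective can increase only when a tie breaks.

## 5. Conclusion

The shrinking property follows from one rearrangement of the update and the convexity of the $p$-energy. It holds as originally stated for $p\ge2$. For $1<p<2$ it holds when the input has no tied edge, and can otherwise fail for every $\mu$. We have not characterized which inputs with tied edges admit a suitable $\mu$.

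# Appendix

## A. Related Work

**Descent of Graph Propagation Schemes.** Fu et al. (2022) view Eq. (4) as a gradient step on all of $\mathcal L_p$, and use $p/\alpha_{ii}$ as a Lipschitz constant for the derivative in row $i$. If $p<2$ and an edge at $i$ is tied, perturbing that row by a small $v$ changes the derivative by order $\|v\|^{p-1}$, so no such constant exists. Their argument thus already needs the hypothesis of Theorem 1 at $k=0$. Shi et al. (2023) state an extension to generalized regularizers. Yang et al. (2021) and Hou et al. (2024) obtain descent by the majorization underlying iteratively reweighted least squares. Where the argument of Hou et al. applies, it allows every $\mu$, but it does not cover $p>2$ or exclude ties at later steps. Drenska et al. (2026) prove a shrinking property for a different, explicit Euler scheme by bounding the Hessian along each step.

**Splitting Methods and Maximum Principles.** Both steps of our proof have classical origins. Eq. (5) is a forward–backward step (Lions and Mercier, 1979) in a variable, possibly degenerate, diagonal metric. The descent step is a form of the sufficient decrease estimate for such methods (see Chouzenoux et al., 2014), with the decrease supplied by the fidelity term. Convex combinations are a standard way to obtain maximum principles for graph filters (Chan et al., 2001; Bougleux et al., 2009; Saito et al., 2018). Those principles bound the range of the signal. The combination in Eq. (5) keeps each row near its own input, which is what prevents ties. We know of no earlier version of Theorem 2. None of the cited results is assumed in the proofs below.

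## B. Additional Theorems

> **Theorem 3 (Explicit Threshold and Linear Convergence).** Assume the hypothesis of Theorem 1. Let $\gamma_-$ and $\gamma_+$ be the least and greatest values of $\|\nabla X[i,j]\|$ over edges, and suppose $\gamma_+>0$. Let $n$ be the largest number of neighbors of a node. Put $b=\sqrt n\,(3\gamma_+/2)^{p-1}$ and
> $$(r,\ell)=\begin{cases}\big(\gamma_+/4,\;2(p-1)(3\gamma_+/2)^{p-2}\big)&\text{if }p\ge2,\\ \big(\gamma_-/4,\;2(\gamma_-/2)^{p-2}\big)&\text{if }p<2.\end{cases}$$
> Then Theorem 1 holds with $\mu_0=p\max\{\ell,b/(2r)\}$. For every $\mu>\mu_0$, the iterates converge linearly to the unique minimizer of $\mathcal L_p$.

The proof is in Appendix C.4. In the omitted case $\gamma_+=0$, the input is the minimizer and every iterate equals it.

## C. Proof of Theorems

### C.1 Proof of Theorem 1

The map $\Delta_p$ is $C^1$ near $X$, because either $p\ge2$ or no edge is tied in $X$. Hence there are $r,\ell,b>0$ such that, on
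$$
B=\{F:\ \|F_i-X_i\|\le r\text{ for all }i\},
$$
the map $\Delta_p$ is $\ell$-Lipschitz and every row of $\Delta_pF$ has norm at most $b$. These constants do not involve $\mu$. Let $\mu\ge\mu_0:=p\max\{\ell,b/(2r)\}$, so that $b/\lambda\le r$.

*The iterates stay in $B$.* Let $F\in B$. By Eq. (5), $F_i^+$ is a convex combination of $F_i$ and $X_i-(\Delta_pF)_i/\lambda$. Both points are within $r$ of $X_i$, so $F^+\in B$. Since $F^{(0)}=X$, all iterates lie in $B$.

*Each step descends.* Put $H=F^+-F$ and $Q=\operatorname{diag}(q_i)$. Eq. (5) reads $\lambda(F^+-X)=-\Delta_pF-QH$. Apply convexity of $\mathcal S_p$ at $F^+$ and expand the square in Eq. (2):
$$
\begin{aligned}
\mathcal L_p(F^+)-\mathcal L_p(F)
&\le p\,\langle\Delta_pF^++\lambda(F^+-X),H\rangle-\mu\|H\|^2\\
&=p\,\langle\Delta_pF^+-\Delta_pF,H\rangle-p\,\langle QH,H\rangle-\mu\|H\|^2 .
\end{aligned}\tag{6}
$$
Since $F,F^+\in B$ and $q_i\ge0$, this is at most $(p\ell-\mu)\|H\|^2\le-(\mu-\mu_0)\|H\|^2$. ∎

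### C.2 Proof of Theorem 2

We let a disturbance travel along a cycle until, at step $m$, it breaks many ties at once. Note that $m\ge2$ and $mp\le2m-1$.

**The graph.** Take the cycle on $0,1,\dots,2m$, with indices modulo $2m+1$. Set $x_0=1/2$ and $x_i=i$ for $1\le i\le2m$. For an integer $R\ge1$ chosen below, take $R+1$ copies of the cycle. For each $i\ne m$, join the copies of $i$ into a clique. Attach $R$ leaves to each copy of $m$. Every cycle node now has degree $R+2$. Let $X$ equal $\sqrt{R+2}\,x_i$ on the copies of $i$, and $m$ on the leaves.

We work with the normalized values $F_a/\sqrt{D_a}$ at the nodes $a$, so that edge gradients are plain differences. Put $\tau=(R+2)\lambda$. Suppose that every copy of the cycle carries the same vector $v$, that $v_m=m$, and that every leaf carries $m$. Then all clique and leaf edges are tied. By Eq. (4), the leaves stay at $m$ and every copy moves to
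$$
v_i^+=\frac{\sum_{j=i\pm1}M_{ij}v_j+\tau x_i}{s_i+\tau},\qquad s_i=\sum_{j=i\pm1}M_{ij}, \tag{7}
$$
where $M_{ij}=|v_i-v_j|^{p-2}$, or $0$ if $v_i=v_j$. With $g_i(v)=\sum_{j=i\pm1}\phi(v_i-v_j)$, this is equivalent to
$$
(s_i+\tau)(v_i^+-v_i)=-g_i(v)-\tau(v_i-x_i). \tag{8}
$$
Let $v^{(t)}$ be the iterates of Eq. (7) from $v^{(0)}=x$. They depend only on $p$, $m$ and $\tau$. Their entries lie in $[0,2m]$, since Eq. (7) is a convex combination. Define the convex function
$$
E(v)=\sum_i|v_{i+1}-v_i|^p+\frac{p\tau}2\|v-x\|^2 .
$$
Below, $C$ denotes positive constants that depend only on $p$ and $m$.

**Step 1: The disturbance reaches node $m$ at step $m$.** We claim that for $0\le t\le m$,
$$
v_i^{(t)}=i\quad(t<i\le2m-t),\qquad v_t^{(t)}=t+\varepsilon_t\quad\text{with }0<\varepsilon_t\le\tfrac12 .
$$
This holds at $t=0$ with $\varepsilon_0=1/2$. Assume it for some $t<m$. If $t+1<i\le2m-t-1$, then the nodes $i-1,i,i+1$ carry the values $i-1,i,i+1$, so node $i$ does not move by Eq. (8). The nodes $t,t+1,t+2$ carry $t+\varepsilon_t,t+1,t+2$, so Eq. (8) gives
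$$
\varepsilon_{t+1}=\frac{1-(1-\varepsilon_t)^{p-1}}{1+(1-\varepsilon_t)^{p-2}+\tau}.
$$
The numerator lies in $[(p-1)\varepsilon_t,1]$ by Bernoulli's inequality, and the denominator lies in $[2,3+\tau]$. This proves the claim, together with
$$
\varepsilon_m\ge\frac12\Big(\frac{p-1}{3+\tau}\Big)^m. \tag{9}
$$

In particular, $v_m^{(t)}=m$ for $t<m$. So through step $m$, every copy of the cycle carries $v^{(t)}$ and every leaf carries $m$. At step $m$, each leaf edge acquires energy $\varepsilon_m^p$. Therefore
$$
\mathcal L_p(F^{(m)})-\mathcal L_p(F^{(m-1)})=(R+1)(R\varepsilon_m^p-\Gamma),\qquad \Gamma:=E(v^{(m-1)})-E(v^{(m)}). \tag{10}
$$

**Step 2: The decrease on the cycle is small.** We show that
$$
\Gamma\le C(3+\tau)^{1-2m}\qquad\text{for all }\tau>0. \tag{11}
$$
For $\tau\le32m$, this follows from $\Gamma\le E(v^{(m-1)})\le C$.

Let $\tau>32m$. By Eq. (8), $v_i^+$ is a convex combination of $v_i$ and $x_i-g_i(v)/\tau$. Along the iteration, $|g_i|\le2(2m)^{p-1}\le4m$. Hence all iterates lie in the cube $\max_i|v_i-x_i|\le1/8$. On this cube, adjacent entries differ by at least $1/4$, so $s_i\le C$ and $g$ is $C$-Lipschitz.

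Put $h^{(t)}=v^{(t+1)}-v^{(t)}$ and $\rho^{(t)}=g(v^{(t)})+\tau(v^{(t)}-x)$. Eq. (8) gives
$$
\|h^{(t)}\|\le\|\rho^{(t)}\|/\tau,\qquad
\rho_i^{(t+1)}=g_i(v^{(t+1)})-g_i(v^{(t)})-s_i^{(t)}h_i^{(t)} .
$$
Thus $\|\rho^{(t+1)}\|\le C\|\rho^{(t)}\|/\tau$. Since $\rho^{(0)}=g(x)$, we obtain $\|\rho^{(m-1)}\|\le C\tau^{1-m}$. The derivative of $E$ at $v^{(t)}$ is $p\rho^{(t)}$, so convexity yields
$$
\Gamma\le p\,\|\rho^{(m-1)}\|\,\|h^{(m-1)}\|\le C\tau^{1-2m}.
$$
As $3+\tau\le2\tau$ in this range, Eq. (11) follows.

**Step 3: Choice of $R$.** Since $mp\le2m-1$, Eqs. (9) and (11) give $\Gamma\le C_*\varepsilon_m^p$ for all $\tau>0$, where $C_*$ depends only on $p$ and $m$. Choose $R>C_*$. Then the difference in Eq. (10) is positive for every $\tau>0$, and hence for every $\mu>0$. ∎

### C.3 Proof of Proposition 1

We use $H$ and $Q$ from Appendix C.1. Eqs. (5) and (6) hold for all $F$, $X$ and $\mu$.

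*Part 1.* Fix $F$ and let $\mu\to\infty$. The matrix $Q$ stays fixed, so Eq. (5) gives $F^+-X=O(1/\mu)$. Hence $\mathcal L_p(F^+)\to\mathcal S_p(X)$. If $F\ne X$, then $\mathcal L_p(F)\to\infty$ and the claim follows.

If $F=X$, then $H=-(Q+\lambda I)^{-1}\Delta_pX$, and there is nothing to prove when $\Delta_pX=0$. Otherwise, Eq. (6) bounds the change in $\mathcal L_p$ by
$$
p\|H\|\Big(\|\Delta_pF^+-\Delta_pX\|-\tfrac\lambda2\|H\|\Big).
$$
By continuity of $\Delta_p$, the bracket tends to $-\|\Delta_pX\|/2<0$.

*Part 2.* For an edge with $a=\nabla F[i,j]\ne0$, put $d=\nabla H[i,j]$. Concavity of $t\mapsto t^{p/2}$ and the inequality $\|y-z\|^2\le2\|y\|^2+2\|z\|^2$ give
$$
\|a+d\|^p-\|a\|^p-p\langle\phi(a),d\rangle\le\frac p2\|a\|^{p-2}\|d\|^2\le pM_{ij}\Big(\frac{\|H_i\|^2}{D_i}+\frac{\|H_j\|^2}{D_j}\Big).
$$
Edges tied in $F$ contribute no energy before or after the step. Summing over edges gives $\mathcal S_p(F^+)-\mathcal S_p(F)\le p\langle\Delta_pF+QH,H\rangle$. Adding the fidelity term and using Eq. (5),
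$$
\mathcal L_p(F^+)-\mathcal L_p(F)\le p\langle\Delta_pF+QH+\lambda(F^+-X),H\rangle-\mu\|H\|^2=-\mu\|H\|^2. \qquad∎
$$

### C.4 Proof of Theorem 3

*The threshold.* We check that $r,\ell,b$ meet the requirements of Appendix C.1. Since $W_{ij}\le\min\{D_i,D_j\}$, each edge gradient of $F\in B$ is within $2r$ of that of $X$. Its norm is thus at most $3\gamma_+/2$, and at least $\gamma_-/2$ if $p<2$. The row bound $b$ follows from Eq. (1) and $\sum_{j\ne i}\sqrt{W_{ij}/D_i}\le\sqrt n$.

Give each edge one orientation. Then $\Delta_pF=\nabla^{\top}\phi(\nabla F)$, with $\phi$ applied edge by edge, and $\|\nabla H\|^2\le2\|H\|^2$ for all $H$. The derivative of $\phi$ at $z$ has norm at most $\max\{1,p-1\}\|z\|^{p-2}$. So the derivative of $\Delta_p$ has norm at most $\ell$ on the convex set $B$, as required.

*Convergence.* The objective is strongly convex, so it has a unique minimizer $F^*$. The bounds on edge gradients give a constant $\bar q$ with $q_i\le\bar q$ on $B$. By Eq. (5), the derivative of $\mathcal L_p$ at $F=F^{(k)}$ is $-(pQ+2\mu I)H$. With $e_k=\mathcal L_p(F^{(k)})-\mathcal L_p(F^*)$, strong convexity gives
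$$
\mu\|F^{(k)}-F^*\|^2\le e_k\le\frac{(p\bar q+2\mu)^2}{4\mu}\,\|F^{(k+1)}-F^{(k)}\|^2 .
$$
Combining the second inequality with Theorem 1,
$$
e_{k+1}\le\Big(1-\frac{4\mu(\mu-\mu_0)}{(p\bar q+2\mu)^2}\Big)e_k .
$$
For $\mu>\mu_0$ the factor lies in $(0,1)$. The first inequality then gives linear convergence of $F^{(k)}$ to $F^*$. ∎
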